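\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Series Test for Confidence Sequences\\ and Exact Widths under Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterize the widths that a confidence sequence can attain in an arbitrary i.i.d.\ model. Every confidence sequence with miscoverage below $1/2$ can be turned into fixed-sample confidence sets, of the same widths, whose error probabilities are summable against $1/n$. The converse costs a constant factor in the miscoverage and an arbitrarily small fraction of the sample. In dominated models with a Euclidean parameter, the criterion becomes a series of ordinary Bayes errors under a single prior. We apply the test to the mean of a heavy-tailed distribution. Under a bound on any rearrangement-invariant norm stronger than $L^1$, we find the attainable widths up to universal constants, and a Catoni-style rule attains them. For power tails of index $p\in(1,2)$, we prove a law of the iterated logarithm that binds every estimator, with its exact constant. We also find exact widths for moment classes in which the price of anytime validity is $\gamma\log\log n$ with $\gamma<1$, or $\log\log\log n$, or smaller still.
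\end{abstract}

\section{Introduction}

An experiment that is monitored as it runs needs error bounds that survive the decision to stop. Confidence sequences (CS) supply such bounds~\cite{DR67,HRMS21}, at the cost of being wider than fixed-sample confidence intervals (CI). How much wider they must be is a basic question of sequential design.

Formally, let $X_1,X_2,\ldots$ be i.i.d.\ from an unknown law $P$ in a model $\cP$, and let $\theta(P)$ be a parameter. Sets $C_n$ computed from the first $n$ observations form a $(1-\alpha)$-CS if $\PP(\theta(P)\in C_n \text{ for all } n)\geq 1-\alpha$ for every $P\in\cP$. The simplest construction computes CIs at geometrically spaced times and gives the $k$-th one an error budget proportional to $\alpha/k^2$. This adds a multiple of $\log\log n$ to the term $\log(1/\alpha)$ in the width. We ask when this is the right price, and what the price is otherwise.

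\textbf{Literature.}
Wang and Ramdas~\cite{WR23} built CS for heavy-tailed means from the influence functions of Catoni~\cite{Cat12}. Bhatt, Fang, Li and Samorodnitsky~\cite{BFLS22} asked how fast the width can shrink when the variance is infinite. Their upper bound is of order $n^{-(p-1)/p}\log n$ under a bounded $p$-th moment. Their lower bound uses the law of the iterated logarithm (LIL) for one particular sum, so it covers only Catoni-style rules and only finite variance. Upper bounds with an iterated logarithm appear in~\cite{WCMR24}. The time-uniform Marcinkiewicz--Zygmund inequalities of~\cite{RW25} have no such factor, but they depend polynomially on $1/\alpha$. At a fixed sample size and under one moment constraint, the optimal error exponent is a two-point Hellinger exponent~\cite{PZ26}.

Lower bounds for all procedures go back to Farrell~\cite{Far64} for exponential families. The work closest to ours is that of Duchi and Haque~\cite{DH24}. For a binary tree of laws that are close in relative entropy, they sum conditional testing errors along a branch. This gives a necessary series condition, and the order $\sqrt{\log\log n/n}$ in regular models. Their condition has no general converse and does not give sharp constants. An iterated-logarithm price for the growth of e-processes is shown in~\cite{Cor26}.

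Our results go beyond this work in three ways.
\begin{itemize}
\item We give a necessary and sufficient series test for every i.i.d.\ model and every parameter (Theorem~\ref{thm:main}). It shows that a union bound over geometric times is always near-optimal, provided that the errors may be distributed over time in a way that depends on $P$.
\item We make the test explicit for the mean under a general rearrangement-invariant norm, such as an Orlicz, Lorentz or weak $L^p$ norm (Theorem~\ref{thm:norm}). Among the norms that scale like $L^p$, $p<2$, we identify those for which anytime validity costs only a constant (Corollary~\ref{cor:free}).
\item We obtain exact leading constants under infinite variance, for all procedures. Power tails obey a LIL (Theorem~\ref{thm:power}), while moment conditions slightly weaker than finite variance produce a continuum of smaller prices (Theorem~\ref{thm:orlicz}).
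\end{itemize}

Several of our tools are known. Majority votes of confidence sets are studied in~\cite{GR24}, and reverse martingales are used for CS in~\cite{MR23}. The variance inequality that we use is Hoeffding's~\cite{Hoe48}. Equivalences between strong laws and convergent series are classical for sums~\cite{BK65} and for U-statistics~\cite{LZ00}. Our priors are hypercubes in the manner of Assouad; see~\cite{Tsy09}.

\textbf{Organization.} Sec.~\ref{sec:PF} fixes the notation. Sec.~\ref{sec:ST} states the series test. Sec.~\ref{sec:norm} treats the mean under a general norm, and Sec.~\ref{sec:exact} gives the exact widths. The proofs are in Sec.~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:PF}

Let $\cP$ be any family of laws on a measurable space, and let $\theta$ map $\cP$ into a metric space $(\Theta,d)$. Let $w=(w_n)_{n\geq1}$ take values in $[0,\infty]$, and put $w_0=\infty$. A \emph{$w$-rule} is a sequence of sets $C_n\subset\Theta$ of diameter at most $w_n$, where $C_n$ is a function of $X_1,\ldots,X_n$ and of an independent random seed. We require only that each event $\{t\in C_n\}$ be measurable. The \emph{miscoverage} of the rule under $P$ is $\PP(\exists n:\theta(P)\notin C_n)$.

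This setting includes rules whose widths are random but stay below $w_n$ for all $n$ with probability $1-\alpha'$, as in~\cite[Theorem 3]{BFLS22}. Reporting the empty set whenever the bound fails adds at most $\alpha'$ to the miscoverage.

We compare three quantities. With infima over all $w$-rules, let
\[
A(w)=\inf\sup_{P\in\cP}\PP\bigl(\exists n:\theta(P)\notin C_n\bigr),\qquad
S(w)=\inf\sup_{P\in\cP}\sum_{n\geq1}\frac{\PP(\theta(P)\notin C_n)}{n+1}.
\]
For a finitely supported prior $\Pi$ on $\cP$, let $R_n(\Pi,u)$ be the Bayes probability of missing $\theta(P)$ with a set of diameter at most $u$, given $n$ observations. Let
\[
R(w)=\sup_{\Pi}\sum_{n\geq1}\frac{R_n(\Pi,w_n)}{n+1}.
\]
Only $A(w)$ involves the joint behavior of the sets at different times. Finally, for $\vep>0$, define the \emph{delayed widths}
\[
w^\vep_n=\max\{w_m:\lfloor e^{-\vep}n\rfloor\leq m\leq n\}.
\]
If $w$ is regularly varying with index $-\gamma\leq 0$, then $w_n^\vep/w_n\to e^{\gamma\vep}$. A short delay therefore barely changes the leading constant.

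\textbf{Objective.} Decide for which $w$ the optimal miscoverage $A(w)$ is small, and compute the answer for a mean when the variance may be infinite.

\section{Series Test for General Models via Symmetrization}\label{sec:ST}

The argument rests on one inequality for averages over permutations.

\begin{lemma}\label{lem:sym}
Let $f_n$ be measurable functions with $0\leq f_n(x_1,\ldots,x_n)\leq f_{n+1}(x_1,\ldots,x_{n+1})\leq1$, and let $a=\lim_n\EE f_n(X_1,\ldots,X_n)$. Let $U_n$ be the average of $f_n$ over the $n!$ orderings of $X_1,\ldots,X_n$. Then
\[
\sum_{n\geq1}\frac{\Var(U_n)}{n+1}\leq 2a\qquad\text{and}\qquad \PP(\exists n: U_n\geq 1/2)\leq 2a .
\]
\end{lemma}

Given a rule $(C_n)$ and data $X_1,\ldots,X_n$, run the rule on a uniformly random ordering of the data with a fresh seed. The \emph{majority set} $\widetilde C_n$ consists of the points that belong to the result with probability greater than $1/2$. It is a nonrandomized, symmetric function of the data.

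\begin{theorem}[Series test]\label{thm:main}
For every model, every parameter and every $w$, the following hold.
\begin{enumerate}
\item[(a)] The majority sets of a $w$-rule form a $w$-rule. Under any $P$ for which the original rule has miscoverage $a<1/2$, they have miscoverage at most $2a$, and
\[
\sum_{n\geq1}\frac{\PP(\theta(P)\notin \widetilde C_n)}{n+1}\leq\frac{8a}{(1-2a)^2}.
\]
\item[(b)] For every $\vep>0$,
\[
\frac{\vep}{2}\,A(w^\vep)\;\leq\; S(w)\;\leq\;\frac{8A(w)}{(1-2A(w))^2},
\]
where the second inequality assumes $A(w)<1/2$.
\item[(c)] $R(w)\leq S(w)$, with equality if $\cP$ is dominated and $\Theta=\bbr^d$.
\end{enumerate}
\end{theorem}

For example, take a dominated model with $\Theta=\bbr^d$, a regularly varying $w$ and any $\alpha<1/2$. A $(1-\alpha)$-CS of width $O(w_n)$ exists if and only if $R(Cw)<\infty$ for some constant $C$; for sufficiency, take $\vep$ large in (b). Small $\vep$ retains the leading constant.

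The theorem also explains where the price of anytime validity comes from. A fixed-sample minimax bound may use a different prior for each $n$. The series adds up the errors of one prior over all scales of $n$. The price is therefore governed by the number of scales at which a single prior can be hard. It is $\log\log n$ when that number is about $\log n$.

The threshold $1/2$ cannot be raised. If $\theta$ indicates whether a Bernoulli mean is rational and $w_n=0$ for $n\ge1$, a coin toss has miscoverage $1/2$, while priors on two nearby points give $R(w)=\infty$.

A useful necessary condition involves only the exponent of Bahadur~\cite{Bah60},
\[
D(P,u)=\inf\{\KL(Q\|P):Q\in\cP,\ d(\theta(Q),\theta(P))>u\}.
\]

\begin{corollary}\label{cor:two}
If some $w$-rule is a $(1-\alpha)$-CS with $\alpha\leq1/4$, then for every $P\in\cP$,
\[
\sum_{n\geq1}\frac{e^{-2nD(P,w_n)}}{n+1}\leq128\alpha .
\]
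\end{corollary}

In particular, if $D(P,u)=O(u^\gamma)$ as $u\to0$ at even one $P$, then no such CS has width $o((\log\log n/n)^{1/\gamma})$. No tree of alternatives is needed.

\section{Catoni-style Confidence Sequence for a General Norm}\label{sec:norm}

From now on $\theta(P)$ is the mean $\mu$ of a law on $\bbr$. Let $\|\cdot\|$ be a norm, possibly taking the value $\infty$, on the random variables of an atomless probability space. Assume that $\|1\|=1$ and that
\begin{equation}\label{eq:mono}
\EE(|Y|-t)_+\leq\EE(|X|-t)_+\ \text{ for all }t\geq0\quad\Longrightarrow\quad\|Y\|\leq\|X\|.
\end{equation}
Every rearrangement-invariant Banach function norm satisfies~\eqref{eq:mono}; see~\cite[Ch.~2, Theorem 4.6]{BS88}. The assumptions imply $\EE|X|\leq\|X\|\leq\|X\|_\infty$. The model is $\cP=\{P:\|X_1-\mu\|\leq1\}$.

Clipping at level $B$ causes a bias of at most $b(B)=\sup_{\|X\|\leq1}\EE(|X|-B)_+$. This function is continuous and nonincreasing. We assume that the norm is stronger than $L^1$, in the sense that $b(B)\to0$. For $u\in(0,1]$ put
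\[
B_u=\min\{B\geq12:b(B)\leq u\},\qquad
J(X,u)=\sup_{\lambda\geq0}\Bigl\{\lambda u-\EE\bigl[\cosh\bigl(\lambda(|X|\wedge B_u)\bigr)-1\bigr]\Bigr\}.
\]
For a sequence with $w_n\in(0,1]\cup\{\infty\}$, define
\[
\Lambda(w)=\sup_{\|X\|\leq1}\ \sum_{n:\,w_n<\infty}\frac{e^{-2nJ(X,w_n)}}{n+1}.
\]
We use Huber's influence function $\psi(x)=\max(-1,\min(x,1))$~\cite{Hub64}, and clip as hard as the bias allows. That is, $\widehat\mu_n$ is the midpoint of the set of roots of
\[
\sum_{i=1}^n\psi\bigl((X_i-x)/B_{w_n}\bigr)=0 .
\]

\begin{theorem}\label{thm:norm}
For every such norm and every such $w$, the following hold.
\begin{enumerate}
\item[(a)] If $w_n<\infty$, then $\PP(|\widehat\mu_n-\mu|\geq6w_n)\leq2e^{-2nJ(X_1-\mu,w_n)}$. Hence, for every $\vep>0$, updating the intervals $[\widehat\mu_n\pm6w_n]$ at randomly shifted geometric times gives a CS with widths at most $12w_n^\vep$ and miscoverage at most $4\Lambda(w)/\vep$.
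\item[(b)] If any $(1-\alpha)$-CS with $\alpha\leq1/4$ has widths at most $w_n/200$, then $\Lambda(w)\leq128\alpha$.
\end{enumerate}
\end{theorem}

The same series appears in both directions. The constants, which we have not optimized, do not depend on the norm.

As an application, consider all norms that scale like $L^p$ on indicators. They include the Lorentz norms $L^{p,q}$ for $1\leq q\leq\infty$, and they share the fixed-sample rate $n^{-(p-1)/p}$.

\begin{corollary}\label{cor:free}
Let $1<p<2$ and suppose that $\|\one_E\|\asymp\PP(E)^{1/p}$ for all events $E$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some $(3/4)$-CS has widths $O(n^{-(p-1)/p})$.
\item[(ii)] The unit ball is bounded in $L^{p,q}$ for some $q<\infty$, that is,
\[
\sup_{\|X\|\leq1}\int_0^\infty\bigl(x^p\,\PP(|X|>x)\bigr)^{q/p}\,\frac{dx}{x}<\infty .
\]
\item[(iii)] There is a constant $C$ such that, for each $\alpha\leq1/4$, some $(1-\alpha)$-CS has width at most $C(\log(1/\alpha)/n)^{(p-1)/p}$ for all $n\geq C\log(1/\alpha)$.
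\end{enumerate}
\end{corollary}

\section{Exact Widths for Infinite Variance}\label{sec:exact}

Exact constants require a different influence function. We use $\asinh$, so that $\widehat\mu_{n,\lambda}$ is the root of
\begin{equation}\label{eq:asinh}
\sum_{i=1}^n\asinh\bigl(\lambda(X_i-x)\bigr)=0.
\end{equation}
The rules in this section are intervals centered at $\widehat\mu_{n,\lambda}$ and updated at nonrandom times.

The first model is $\cP=\{P:\PP(|X_1-\mu|>x)\leq x^{-p}\text{ for all }x>0\}$. After rescaling, it contains the Pareto, Student and stable laws of index $p$.

\begin{theorem}[LIL for power tails]\label{thm:power}
Let $1<p<2$, and put
\[
\kappa=\int_0^\infty\frac{t^{1-p}\,dt}{\sqrt{1+t^2}}=\frac{\Gamma(1-\frac p2)\Gamma(\frac{p-1}2)}{2\sqrt\pi},\qquad
r_n=p\,\kappa^{1/p}\Bigl(\frac{\log\log n}{(p-1)n}\Bigr)^{(p-1)/p}.
\]
\begin{enumerate}
\item[(a)] For each $\alpha\in(0,1)$, a $(1-\alpha)$-CS based on~\eqref{eq:asinh} has nonrandom widths $(2+o(1))r_n$.
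\item[(b)] There is a prior $\Pi$ on $\cP$ such that, for every sequence of estimators $T_n$ and $\Pi$-almost every $P$,
\[
\limsup_{n\to\infty}\frac{|T_n-\mu|}{r_n}\geq1\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Apply (b) to the midpoints of any $(1-\alpha)$-CS of intervals, whose widths $W_n$ may be random. For $\Pi$-almost every $P$, we get $\limsup W_n/(2r_n)\geq1$ with probability at least $1-\alpha$. This is an infinite-variance counterpart of~\cite[Theorem 2]{BFLS22} that holds for all procedures and is attained.

The second model has a moment order that tends to two. Let $N:[0,\infty)\to[2,\infty)$ be continuous, nondecreasing and unbounded, with $N(s)/(1+s)$ nonincreasing. Put
\[
L(x)=\exp\int_0^{\log_+x}\frac{ds}{N(s)},\qquad\Phi(x)=\frac{x^2}{L(x)},\qquad\cP=\{P:\EE\Phi(|X_1-\mu|)\leq1\}.
\]
Near a large $x$, the function $\Phi$ grows like a power of order $2-1/N(\log x)$. Since $L\to\infty$, the model contains laws with infinite variance.

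\begin{theorem}[Smaller prices]\label{thm:orlicz}
In this model, let
\[
r_n=\frac{\Phi^{-1}(n)}{n}\sqrt{2\log N(\log n)}
\]
and $0<\alpha<1/2$. If $c>1$, a $(1-\alpha)$-CS based on~\eqref{eq:asinh} has widths $w_n\leq 2cr_n$ for all large $n$. If $c<1$, no $(1-\alpha)$-CS has such widths.
\end{theorem}

The classical radius $\sqrt{2\log\log n/n}$ corresponds formally to $\Phi(x)=x^2$ and $N(s)=s$. The choice $N(s)=2(1+s)^\gamma$, $0<\gamma\leq1$, replaces $\log\log n$ by $\gamma\log\log n$. The choice $N(s)=2+\log(1+s)$ replaces it by $\log\log\log n$.

\section{Proofs of Main Results}\label{sec:proofs}

\textbf{Proof of Lemma~\ref{lem:sym}}:
Let $a_n=\EE U_n$ and $V_n=\Var(U_n)$, with $U_0=0$. Let $\bar U$ be the average of $U_n$ over the $n+1$ subsamples of size $n$ from $X_1,\ldots,X_{n+1}$. A U-statistic of order $n$ on $n+1$ points has variance at most $n/(n+1)$ times that of its kernel~\cite[Theorem 5.2]{Hoe48}. Thus $\Var(\bar U)\leq nV_n/(n+1)$.

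The variable $\bar U$ is also the average of $f_n$ over all orderings of the $n+1$ points. Hence $0\leq\bar U\leq U_{n+1}\leq1$, which gives $\EE U_{n+1}^2-\EE\bar U^2\leq2(a_{n+1}-a_n)$ and $(\EE U_{n+1})^2\geq(\EE\bar U)^2$. Therefore
\[
V_{n+1}\leq V_n-\frac{V_n}{n+1}+2(a_{n+1}-a_n).
\]
Summing over $n\geq0$ proves the first claim.

For the second claim, fix $m$. For $n\leq m$, let $M_n$ be the average of $f_m(X_1,\ldots,X_m)$ over permutations of its first $n$ arguments. This is the conditional expectation of $f_m$ given the events invariant under those permutations. So $(M_n)$ is a nonnegative reverse martingale with mean at most $a$, and $U_n\leq M_n$. Apply Doob's maximal inequality and let $m\to\infty$.
\eop

\textbf{Proof of Theorem~\ref{thm:main}}:
(a) Two events of probability greater than $1/2$ intersect. Any two points of $\widetilde C_n$ therefore lie in a common realization of $C_n$, so $\widetilde C_n$ has diameter at most $w_n$.

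Fix $P$, and let $f_n(x_1,\ldots,x_n)$ be the probability, over the seed, that the original rule has excluded $\theta(P)$ by time $n$. If $\theta(P)\notin\widetilde C_n$, then $U_n\geq1/2$. Chebyshev's inequality gives $\PP(U_n\geq1/2)\leq\Var(U_n)/(1/2-a)^2$. Both bounds now follow from Lemma~\ref{lem:sym}.

(b) The second inequality follows from (a). For the first, take any $w$-rule. Draw $\zeta$ uniformly from $[0,1)$, independently of everything else, and set $n_k=\lfloor e^{\vep(k+\zeta)}\rfloor$ for $k\geq0$. At time $n$, report $C_{n_k}$ for the largest $k$ with $n_k\leq n$. Since $e^{\vep(k+1+\zeta)}>n$, we have $n_k\geq\lfloor e^{-\vep}n\rfloor$. If there is no such $k$, then $\lfloor e^{-\vep}n\rfloor=0$, and we report $\Theta$. The result is a $w^\vep$-rule.

An integer $n$ belongs to the grid with probability at most $\vep^{-1}\log(1+1/n)\leq2/(\vep(n+1))$. By the union bound, the miscoverage is at most $(2/\vep)\sum_n\PP(\theta(P)\notin C_n)/(n+1)$.

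(c) Averaging the series of any rule over $\Pi$ gives $R(w)\leq S(w)$. For the reverse inequality, let the probability measure $\nu$ dominate $\cP$. We use two standard compactness facts.

First, the closed subsets of $\bbr^d$ form a compact metrizable space in the Fell topology, and $\{C:t\notin C\}$ is open for each $t$~\cite{Mol05}. The sets of diameter at most $w_n$ form a closed subspace $\mathcal K_n$, because hitting two open balls at distance greater than $w_n$ is an open condition.

Second, for a compact metric space $\mathcal K$, the Markov kernels $\delta$ from samples of size $n$ to $\mathcal K$ form a compact set in the topology generated by the maps
\[
\delta\mapsto\iint\phi(C)\,\delta(x,dC)\,f(x)\,\nu^{\otimes n}(dx),\qquad \phi\text{ continuous},\ f\in L^1(\nu^{\otimes n});
\]
see~\cite[Secs.~42--43]{Str85}. Thus the sequences $(\delta_n)$ of kernels into $\mathcal K_n$ form a compact convex set. Each such sequence defines a $w$-rule. Its error probability $e_n(P)$ at time $n$ is affine in the kernel. It is also lower semicontinuous, because the indicator of an open set is an increasing limit of continuous functions.

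Fix a finite $F\subset\cP$ and a horizon $m$. The minimax theorem in $\bbr^F$ gives
\[
\inf_{(\delta_n)}\max_{P\in F}\sum_{n\leq m}\frac{e_n(P)}{n+1}
=\max_{\Pi\text{ on }F}\ \sum_{n\leq m}\frac{R_n(\Pi,w_n)}{n+1}\leq R(w).
\]
Here the kernels are optimized separately for each $n$. Closedness is no restriction, since any set can be replaced by its intersection with $\theta(F)$. Hence, for $\eta>0$, the sequences with $\max_{P\in F}\sum_{n\leq m}e_n(P)/(n+1)\leq R(w)+\eta$ form a nonempty closed set. As $(F,m,\eta)$ varies, these sets have the finite intersection property. A common point of all of them shows that $S(w)\leq R(w)$.
\eop

\textbf{Proof of Corollary~\ref{cor:two}}:
Let $e_n=\PP(\theta(P)\notin\widetilde C_n)$ under $P$, and let $d(\theta(Q),\theta(P))>w_n$. The event $\{\theta(Q)\in\widetilde C_n\}$ has probability at least $1-2\alpha\geq1/2$ under $Q$, and at most $e_n$ under $P$. Data processing gives $n\KL(Q\|P)\geq\frac12\log(1/e_n)-\log2$. Thus $e^{-2nD(P,w_n)}\leq4e_n$. By Theorem~\ref{thm:main}(a), $\sum_n e_n/(n+1)\leq32\alpha$.
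\eop

\textbf{Proof of Theorem~\ref{thm:norm}}:
(a) Write $u=w_n$, $B=B_u$, $r=6u\leq B/2$ and $\xi_i=X_i-\mu$. Define
\[
Y_i=B\psi(\xi_i/B)+r\one\{|\xi_i|>B-r\}.
\]
Then $B\psi((\xi_i-r)/B)\leq Y_i-r$ and $|Y_i|\leq2(|\xi_i|\wedge B)$. Since $\EE\xi_i=0$ and $\EE|\xi_i|\leq1$, we also have $\EE Y_i\leq b(B)+r/(B-r)\leq2u$. The inequality $e^y\leq1+y+2(\cosh y-1)$ gives, for $\lambda\geq0$,
\[
\EE e^{\lambda(Y_i-r)/2}\leq\exp\Bigl(-2\lambda u+2\EE\bigl[\cosh(\lambda(|\xi_i|\wedge B))-1\bigr]\Bigr).
\]
If $\widehat\mu_n\geq\mu+r$, then $\sum_i(Y_i-r)\geq0$. By Chernoff's bound, this has probability at most $e^{-2nJ(\xi_1,u)}$. The lower tail is symmetric. The grid in the proof of Theorem~\ref{thm:main}(b) gives the CS.

(b) Fix $X$ with $\|X\|\leq1$. By Corollary~\ref{cor:two}, it suffices to find a single $P\in\cP$ with
\begin{equation}\label{eq:goal}
D(P,u/200)\leq J(X,u)\qquad\text{for all }u\in(0,1].
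\end{equation}

\emph{The base law.} Let $Y=|X|\vee2$, so that $\EE Y\leq\|Y\|\leq3$. Define $\nu(dy)=\PP(Y>y)\,dy/y$ on $[1,\infty)$. Its total mass is $\EE\log Y\leq\log3<1.1$. Let $P_0=p_0\delta_0+\nu/4$, where $p_0\geq1/2$ makes the total mass one. If $Z_1\sim P_0$ and $t\geq0$, then
\[
\EE(Z_1-t)_+=\tfrac14\,\EE\int_1^Y(1-t/y)_+\,dy\leq\EE(Y-t)_+ .
\]
Thus $\|Z_1\|\leq3$ by~\eqref{eq:mono}, and $\EE Z_1\leq1/2$.

\emph{The alternative.} Fix $u$ and write $B=B_u$. We have $\PP(Y>y)=1$ for $y<2$, and $2t\sinh t\leq\cosh2t-1$. Hence
\begin{align*}
\EE[\cosh(\lambda(|X|\wedge B))-1]&\leq\int_0^B\lambda\sinh(\lambda y)\PP(Y>y)\,dy\\
&\leq2\int_1^B\lambda y\sinh(\lambda y)\,d\nu\leq\int_1^B(\cosh2\lambda y-1)\,d\nu .
\end{align*}
It follows that $J(X,u)\geq J':=\sup_{\lambda\ge0}\{\lambda u/2-\int_1^B(\cosh\lambda y-1)\,d\nu\}$. At the maximizing $\lambda$,
\[
\int_1^By\sinh(\lambda y)\,d\nu=\frac u2,\qquad J'=\int_1^BH(\lambda y)\,d\nu,\qquad H(t)=t\sinh t-\cosh t+1 .
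\]
Let $s=\int_1^B\sinh(\lambda y)\,d\nu\leq1/2$, and put
\[
Q_0=P_0+\tfrac14\sinh(\lambda y)\one_{[1,B]}(y)\,\nu(dy)-\tfrac s4\delta_0 .
\]
This is a probability measure whose mean exceeds that of $P_0$ by $u/8$.

\emph{Its relative entropy.} Let $\phi(t)=t\log t-t+1\leq(t-1)^2$. Comparing derivatives shows that $\phi(1+\sinh t)\leq H(t)$ and $\cosh t-1\leq H(t)$ for $t\geq0$. By Cauchy--Schwarz,
\[
s^2\leq\int_1^B(\cosh\lambda y-1)\,d\nu\int_1^B(\cosh\lambda y+1)\,d\nu\leq J'(s+2.2)\leq3J'.
\]
Therefore
\[
\KL(Q_0\|P_0)=p_0\,\phi\Bigl(1-\frac{s}{4p_0}\Bigr)+\frac14\int_1^B\phi(1+\sinh\lambda y)\,d\nu\leq\frac{s^2}8+\frac{J'}4\leq J(X,u).
\]

\emph{Its norm.} The law $Q_0$ is that of a sum $Z_1+Z_2$ with disjoint supports, where $Z_1\sim P_0$, $0\leq Z_2\leq B$ and $\EE Z_2=u/8$. If $B=12$, then $\|Z_2\|\leq12$. If $B>12$, then $b(B)=u$, so some $X'$ in the unit ball has $\EE(|X'|-B)_+\geq u/8$. In that case~\eqref{eq:mono} gives $\|Z_2\|\leq\|X'\|\leq1$.

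After centering, both laws thus have norm at most $16$. Dividing the variables by $16$ produces $P,Q\in\cP$ whose means differ by $u/128$. The law $P$ does not depend on $u$, which proves~\eqref{eq:goal}.
\eop

\textbf{Proof of Corollary~\ref{cor:free}}:
Constants $c,C$ may change from line to line and do not depend on $X$. For $\|X\|\leq1$, the function $\delta(x)=x^p\PP(|X|>x)$ is at most $C$, because $x\|\one\{|X|>x\}\|\leq1$. Integrating this bound, and testing with multiples of indicators, gives $b(B)\asymp B^{1-p}$ for $B\geq12$.

For $\ell\geq1$, let $w_n=(\ell/n)^{(p-1)/p}$ if $n\geq\ell$, and $w_n=\infty$ otherwise. Abbreviate $B_{w_n}$ to $B_n$. Then $B_n\asymp(n/\ell)^{1/p}$ and $nw_n/B_n\asymp\ell$, uniformly in $\ell$. We also use
\begin{equation}\label{eq:leg}
\tfrac12\log(1+1/v)\leq\sup_{t\geq0}\{t-v(\cosh t-1)\}\leq\log(1+2/v).
\end{equation}
Indeed, the maximizer is $t=\asinh(1/v)$, and the maximum lies between $t/2$ and $t$.

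(i)$\Rightarrow$(ii). Fix $\ell$ so large that the given widths are at most $w_n/200$. Then $\Lambda(w)\leq32$. Let $\pi_n=\PP(|X|>B_n)B_n/w_n\leq C$. Keeping only the event $\{|X|>B_n\}$ in the definition of $J$ and using~\eqref{eq:leg}, we get
\[
J(X,w_n)\leq(w_n/B_n)\log(1+2/\pi_n).
\]
So $e^{-2nJ(X,w_n)}\geq(c\pi_n)^s$ for a fixed $s<\infty$, and $\sum_n\pi_n^s/n$ is bounded on the unit ball. Choose $C'$ with $B_n\leq C'n^{1/p}$. Then $\delta(x)\leq C\pi_n$ for $C'n^{1/p}\leq x\leq C'(n+1)^{1/p}$. Together with $\delta(x)\leq x^p$ for small $x$, this gives (ii) with $q=ps$.

(ii)$\Rightarrow$(iii). Since $\delta$ is bounded, we may assume $s=q/p\geq1$. Put
\[
v(B)=B^{p-2}\,\EE(|X|\wedge B)^2=2\int_0^1t^{1-p}\delta(tB)\,dt .
\]
As $p<2$, we have $v\leq C$, and Minkowski's inequality gives $\int v(B)^s\,dB/B\leq C$. Moreover, $v(B)\asymp v(B')$ when $B\asymp B'$. So $v_n=\EE(|X|\wedge B_n)^2/(w_nB_n)\asymp v(B_n)$ satisfies $v_n\leq C$ and $\sum_{n\geq\ell}v_n^s/n\leq C$, uniformly in $\ell$.

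For $0\leq y\leq B$ we have $\cosh\lambda y-1\leq(y/B)^2(\cosh\lambda B-1)$. By~\eqref{eq:leg}, once $c\ell\geq s$,
\[
e^{-2nJ(X,w_n)}\leq\Bigl(\frac{v_n}{1+v_n}\Bigr)^{c\ell}\leq v_n^s\Bigl(\frac C{1+C}\Bigr)^{c\ell-s}.
\]
Thus $\Lambda(w)$ decays exponentially in $\ell$. Apply Theorem~\ref{thm:norm}(a) with $\vep=1$ and $\ell=C\log(1/\alpha)$. The implication (iii)$\Rightarrow$(i) is immediate.
\eop

The exact constants rely on two lemmas. Write $g(x)=\sqrt{1+x^2}-1$ and $\xi=X_1-\mu$.

\begin{lemma}\label{lem:up}
Let $\lambda,r>0$ with $n\lambda r\geq2$, and let $G=n\bigl(\EE g(\lambda\xi)+\lambda^2r\,\EE|\xi|+\lambda^2r^2/2\bigr)$. Then
\[
\PP(|\widehat\mu_{n,\lambda}-\mu|\geq r)\leq8\min(1,G)\,e^{G-n\lambda r}.
\]
\end{lemma}

\textbf{Proof}:
Let $Z=n\lambda r+\sum_i\asinh(\lambda(X_i-\mu-r))$. The identity $e^{\pm\asinh x}=1\pm x+g(x)$ gives $\EE e^{\pm Z}\leq\exp(n\EE g(\lambda(\xi-r)))$. This is at most $e^G$, because $|g'(x)|\leq|x|$ and $g''\leq1$. If $\widehat\mu_{n,\lambda}\geq\mu+r$, then $Z\geq n\lambda r$. By Markov's inequality for $\cosh Z-1$, this has probability at most
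\[
\frac{e^G-1}{\cosh(n\lambda r)-1}\leq4\min(1,G)e^{G-n\lambda r}.
\]
The other tail is symmetric.
\eop

The second lemma is a version of the classical lower bound of Chernoff for testing.

\begin{lemma}\label{lem:low}
Let $P,Q$ be equivalent laws with $\int\sqrt{dP\,dQ}=1-h$. Put $z=\frac12\log(dQ/dP)$ and $d\bar P=\sqrt{dP\,dQ}/(1-h)$. Suppose that $h\to0$ and $nh\to\infty$, and that either $z$ is symmetric under $\bar P$ or $\sup|z|\to0$. Then the two error probabilities of any test between $P^{\otimes n}$ and $Q^{\otimes n}$ sum to at least $e^{-(1+o(1))nh}$.
\end{lemma}

\textbf{Proof}:
Let $\bar\EE$ denote expectation under $\bar P$ and its powers. We have $\bar\EE\sinh z=0$ and $\bar\EE(\cosh z-1)=h/(1-h)$. Hence $\bar\EE z^2\leq2h/(1-h)$. In either case $\bar\EE z=o(h)$; in the second case use $|\sinh z-z|\leq|z|(\cosh z-1)$. The smallest sum of errors is
\[
\int\min(dP^{\otimes n},dQ^{\otimes n})=(1-h)^n\,\bar\EE e^{-|\sum_iz(X_i)|}\geq(1-h)^n\exp\Bigl(-n|\bar\EE z|-\sqrt{n\bar\EE z^2}\Bigr),
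\]
by Jensen's inequality.
\eop

\textbf{Proof of Theorem~\ref{thm:power}}:
(a) Note that $\kappa=\int_0^\infty g'(t)t^{-p}\,dt$. The tail bound thus gives $\EE g(\lambda\xi)\leq\kappa\lambda^p$, as well as $\EE|\xi|\leq p/(p-1)$. Let $n_k=\lceil e^{k/\log k}\rceil$ and $\ell_k=\log k+2\log\log k$. Define $\lambda_k$ and $u_k$ by
\[
(p-1)\kappa\lambda_k^p=\ell_k/n_k,\qquad u_k=\bigl(1+\sqrt{\lambda_k}\bigr)\,p\kappa\lambda_k^{p-1}.
\]
Apply Lemma~\ref{lem:up} with $(n,\lambda,r)=(n_k,\lambda_k,u_k)$. For large $k$, uniformly over $\cP$,
\[
n_k\lambda_ku_k-G\geq n_k\bigl[\lambda_ku_k(1-O(\lambda_k))-\kappa\lambda_k^p\bigr]\geq\ell_k .
\]
So $[\widehat\mu_{n_k,\lambda_k}\pm u_k]$ misses $\mu$ with probability at most $8/(k\log^2k)$. Choose $k_0$ so that these bounds sum to at most $\alpha$ over $k\geq k_0$. Report $\bbr$ before time $n_{k_0}$, and the $k$-th interval for $n_k\leq n<n_{k+1}$. Since $n_{k+1}/n_k\to1$ and $\ell_k\sim\log\log n_k$, the widths are $(2+o(1))r_n$.

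(b) \emph{The prior.} Let $\PP(Y>y)=y^{-p}$ for $y\geq1$. Put $I_k=[k!,(k+1)!)$ and $\lambda_k=1/(k!\sqrt{k+1})$, so that the intervals $\lambda_kI_k$ increase to $(0,\infty)$. Under $\Pi$, let $\sigma=(\sigma_k)_{k\geq k_0}$ be independent uniform signs. Let $P_\sigma$ be the law of $X=\chi(Y-1/2)$, where $\chi=\pm1$ and
\[
\EE[\chi\mid Y]=\sum_{k\geq k_0}\sigma_k\,g'(\lambda_kY)\one\{Y\in I_k\}.
\]
Its mean is $\mu_\sigma=\sum_k\sigma_km_k$, where $m_k=\EE[(Y-1/2)g'(\lambda_kY);Y\in I_k]$. Let $\sigma^k$ denote $\sigma$ with its $k$-th sign reversed. The pair $(P_\sigma,P_{\sigma^k})$ falls under the symmetric case of Lemma~\ref{lem:low}, with
\[
h_k=\EE\bigl[1-(1+\lambda_k^2Y^2)^{-1/2};\,Y\in I_k\bigr].
\]
Substitute $t=\lambda_kY$, and use $1-(1+t^2)^{-1/2}=tg'(t)-g(t)$. This gives $m_k\sim p\kappa\lambda_k^{p-1}$ and $h_k\sim(p-1)\kappa\lambda_k^p$, and hence
\begin{equation}\label{eq:mh}
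m_k\sim p\kappa^{1/p}\bigl(h_k/(p-1)\bigr)^{(p-1)/p}.
\end{equation}
Choose $k_0$ so that $\sum_{k\geq k_0}m_k\leq1/2$. Then $|X-\mu_\sigma|\leq Y$, so $P_\sigma\in\cP$.

\emph{Reduction to a series.} Suppose that the claim fails. Then, for some $c<1$ and some large $m$, the event $\{|T_n-\mu_\sigma|\leq cr_n\text{ for all }n\geq m\}$ has positive probability under the joint law of $\sigma$ and the data. If the estimators use a seed, we may fix it by Fubini's theorem. By L\'evy's zero--one law, for some $j$ the conditional probability of this event given $(\sigma,X_1,\ldots,X_j)$ exceeds $3/4$ with positive probability.

Every $P_\sigma$ has a Lebesgue density. Fubini's theorem therefore yields a fixed $x\in\bbr^j$ and a set $E$ with $\Pi(E)>0$ on which this conditional probability, evaluated at $x$, exceeds $3/4$. Consider the intervals $[T_{n+j}(x,X_1,\ldots,X_n)\pm cr_n]$ for $n\geq m$, with $\bbr$ reported earlier. Since $r_n$ is eventually decreasing, they have miscoverage less than $1/4$ for $\sigma\in E$. Let $e_n(\sigma)$ be the error probabilities of their majority sets. By Theorem~\ref{thm:main}(a),
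\begin{equation}\label{eq:eight}
\sum_n\frac{e_n(\sigma)}{n+1}\leq8\qquad(\sigma\in E).
\end{equation}

\emph{The series diverges.} Fix $c<\beta<\beta'<1$, and let $\mathcal T_k=\{n:\beta\log k\leq nh_k\leq\beta'\log k\}$. These blocks are disjoint for large $k$, and $\sum_{n\in\mathcal T_k}1/(n+1)\to\log(\beta'/\beta)$. On $\mathcal T_k$ we have $\log\log n\sim\log k$, so~\eqref{eq:mh} gives $cr_n<m_k$ for large $k$. The majority set then cannot contain both $\mu_\sigma$ and $\mu_{\sigma^k}$. By Lemma~\ref{lem:low},
\[
e_n(\sigma)+e_n(\sigma^k)\geq k^{-\beta'-o(1)}\geq1/k\qquad(n\in\mathcal T_k).
\]
The set $E_k=\{\sigma\in E:\sigma^k\in E\}$ is invariant under reversal of the $k$-th sign, so $\int_Ee_n\,d\Pi\geq\Pi(E_k)/(2k)$ for $n\in\mathcal T_k$. Approximating $E$ by sets that depend on finitely many signs shows that $\Pi(E_k)\to\Pi(E)>0$. Since $\sum1/k=\infty$, this contradicts~\eqref{eq:eight}.
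\eop

\textbf{Proof of Theorem~\ref{thm:orlicz}}:
We first record that, if $y\to\infty$ and $\log(n/\Phi(y))=o(N(\log y))$, then
\begin{equation}\label{eq:slow}
r_n\sim\sqrt{2L(y)\log N(\log y)/n}.
\end{equation}
Indeed, with $x=\Phi^{-1}(n)$ we have $r_n^2=2L(x)\log N(\log n)/n$. The local exponent of $\Phi$ lies in $[3/2,2]$, so $\log(x/y)=o(N(\log y))=o(\log y)$ and $\log n\asymp\log y$. The assumptions give $N(s)\asymp N(s')$ when $s\asymp s'$. Hence $L(x)\sim L(y)$ and $\log N(\log n)\sim\log N(\log y)$.

\emph{Upper bound.} Fix $\vep>0$; constants $C$ may depend on it. Let
\[
x_k=e^{\vep k},\quad N_k=N(\vep k),\quad\ell_k=\log N_k,\quad n_k=\lceil2\ell_k\Phi(x_k)\rceil,\quad u_k=2(1+\vep)\ell_kx_k/n_k.
\]
Put $v_k=2\Phi(x_k)\EE g(\xi/x_k)$. Then $v_k=\EE[K_k(|\xi|)\Phi(|\xi|)]$, where
\[
K_k(y)=\frac{2}{1+\sqrt{1+y^2/x_k^2}}\cdot\frac{L(y)}{L(x_k)} .
\]
If $x_k<y$, then $L(y)/L(x_k)\leq\sqrt{y/x_k}$, so $K_k(y)\leq\min(1,2\sqrt{x_k/y})$. If $x_k\geq y$, then $K_k(y)\leq L(y)/L(x_k)\leq1$. The function $1/(N(s)L(e^s))$ is nonincreasing and is the derivative of $-1/L(e^s)$, so
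\[
\sum_{k\ge0:\,x_k\geq y}\frac{1}{N_kL(x_k)}\leq\frac{1+1/\vep}{L(y)}.
\]
Together these bounds give $\sum_kK_k(y)/N_k\leq C$ for every $y$. Consequently, for all $P\in\cP$,
\begin{equation}\label{eq:budget}
v_k\leq1\qquad\text{and}\qquad\sum_k v_k/N_k\leq C.
\end{equation}

Apply Lemma~\ref{lem:up} with $(n,\lambda,r)=(n_k,1/x_k,u_k)$. Since $\EE|\xi|\leq2$, we have $G\leq\ell_k(v_k+C/x_k)\leq\ell_k+o(1)$, while $n\lambda r=2(1+\vep)\ell_k$. For large $k$, the interval $[\widehat\mu_{n_k,1/x_k}\pm u_k]$ therefore misses $\mu$ with probability at most
\[
C\ell_kN_k^{-2\vep}\cdot\frac{v_k+1/x_k}{N_k}.
\]
The first factor tends to zero. By~\eqref{eq:budget}, these probabilities sum to at most $\alpha$ over $k\geq k_0$, for some $k_0$ that does not depend on $P$. Report $\bbr$ before time $n_{k_0}$, and the $k$-th interval for $n_k\leq n<n_{k+1}$. For such $n$ we have $n/n_k\leq e^{2\vep}+o(1)$, so~\eqref{eq:slow} gives $u_k\leq((1+\vep)e^\vep+o(1))r_n$. Take $\vep$ small.

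\emph{Lower bound.} Suppose that $w_n\leq2cr_n$ for large $n$, and fix $\max(c,1/2)<\beta<\beta'<1$. For large $y$ let
\[
N=N(\log y),\qquad\ell=\log N,\qquad m=\lfloor N/\ell\rfloor,\qquad q=\beta/\Phi(y).
\]
Under $\Pi$, draw independent uniform signs $\sigma_{m+1},\ldots,\sigma_{2m}$, and put $s_\sigma=\sum_k\sigma_k2^{-k}$. Let $P_\sigma$ have mass $1-q$ at $0$ and mass $q(1\pm s_\sigma)/2$ at $\pm y$. As $y\to\infty$, we have $|\mu_\sigma|\leq qy\to0$ and
\[
\EE\Phi(|X_1-\mu_\sigma|)\leq\mu_\sigma^2+q\Phi(y+1)\to\beta<1.
\]
So $P_\sigma\in\cP$ for large $y$.

Let $h_k=q4^{-k}/2$. Reversing $\sigma_k$ moves the mean by $2m_k$, where $m_k=qy2^{-k}=\sqrt{2\beta L(y)h_k}$. For this pair of laws, the quantities in Lemma~\ref{lem:low} satisfy $h\sim h_k$ and $\sup|z|\to0$, uniformly in $\sigma$ and $k$.

The blocks $\mathcal T_k=\{n:\beta\ell\leq nh_k\leq\beta'\ell\}$, $m<k\leq2m$, are disjoint. On them, $\log(n/\Phi(y))=O(m+\log\ell)=o(N)$. So~\eqref{eq:slow} gives $cr_n\leq(c/\beta+o(1))m_k<m_k$. Pairing $\sigma$ with its reversal at $k$ and applying Lemma~\ref{lem:low}, we get $R_n(\Pi,w_n)\geq\frac12N^{-\beta'-o(1)}$ for $n\in\mathcal T_k$. Summing over the $m$ blocks,
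\[
R(w)\geq\bigl(\tfrac12\log(\beta'/\beta)-o(1)\bigr)\,m\,N^{-\beta'-o(1)}\longrightarrow\infty\qquad(y\to\infty).
\]
By Theorem~\ref{thm:main}, $S(w)=\infty$, and hence $A(w)\geq1/2$.
\eop

\section{Conclusion}

For i.i.d.\ data, the existence of a confidence sequence with given widths reduces to a series of fixed-sample error probabilities. The reduction loses a constant factor in the miscoverage and an arbitrarily small fraction of the sample. For heavy-tailed means, it gave the attainable widths under general norm constraints, and exact constants in two families with infinite variance. The proofs use the invariance of the data under permutations, so they make no claim about martingale-dependent observations. Also, when anytime validity costs only a constant, as in Corollary~\ref{cor:free}, the test gives the order of the optimal width at a fixed $\alpha$ but not its exact constant.

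\end{document}
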